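# The Depth of Decision DAGs for Large Margin Multiclass Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many two-class decisions are needed to classify among $N$ classes in the unit ball, when every pair of classes is separated by a hyperplane with margin $\gamma$. The DAGSVM uses $N-1$. Fix $\gamma<1/\sqrt2$ and an error rate in $(0,1)$, and allow decision DAGs of any size. If the input dimension and the VC dimension of the node classifiers are $N^{o(1)}$, the optimal worst-case depth is $(1+o(1))\log_2N/(2\gamma^2)$. If the nodes are hyperplanes, with no limit on the dimension, it lies asymptotically between $(\frac{\pi}{2\gamma^2}-\pi)\ln N$ and $\frac{\pi}{2\gamma^2}\ln N$. For $\gamma\le1/16$, order $N$ hyperplanes remain necessary when no error is allowed or when $\gamma=O(N^{-1/2})$. We also give an algorithm, SketchDAG, which turns trained one-versus-one SVMs into a DAG of logarithmic depth, in polynomial time for fixed margin and error rate.

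## 1 Introduction

Many multiclass classifiers are assembled from two-class classifiers. When the number of classes $N$ is large, the cost of a prediction is governed by how many of them must be evaluated.

Platt, Cristianini and Shawe-Taylor [17] train an SVM for each of the $K=N(N-1)/2$ pairs of classes. Their DAGSVM evaluates $N-1$ of these one-versus-one (*1-v-1*) SVMs, where the Max Wins vote evaluates all $K$. It assumes only that each *pair* of classes is separable with a margin. Without a margin, exact classification needs $N-1$ linear tests, as it includes finding the largest of $N$ numbers [19]. This leaves open what a margin can save.

Other methods aim at $O(\log N)$ evaluations. Output codes [11] and tournament trees [6] separate groups of classes from each other. Pairwise separability does not make such groups separable, and random groupings can force an error near $1/2$ [10]. The trees of [9] have guarantees under a weak learning assumption at every node. Label partitioning [21] learns a shortlist of classes for each region of the input space. Papageorgiou et al. [16] count the hyperplanes needed in a random model of the classes. None of these determines the cost under pairwise margins.

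The closest theory concerns near neighbor search, where each class is a ball around a known point. There, random sketches and lookup tables give fast queries [15], and they are optimal in several models [1, 2]. Random projections are also known to preserve margins [4]. We use these ideas, along with the random instances and hypercontractivity used for lower bounds in [2]. Our classes, however, are arbitrary convex sets with no prototype. The main new steps are an argument that such classes are asymptotically no harder than noisy prototypes (Lemma 6), and a bound on what adaptively chosen hyperplanes can reveal (Lemma 9).

Section 2 defines the model. Section 3 states upper and lower bounds on the depth. Section 4 gives the SketchDAG algorithm, and Section 5 compares the methods. The main proofs are in the Appendix.

## 2 Decision DAGs and Margins

**Definition 1** *An $N$-class problem with margin $\gamma$ is a distribution of pairs $(x,y)$, with $\|x\|\le1$ and $y\in\{1,\dots,N\}$, that has the following property. For all $i\ne j$ there are a unit vector $w_{ij}$ and a threshold $\theta_{ij}$ such that, almost surely, $\langle w_{ij},x\rangle-\theta_{ij}$ is at least $\gamma$ when $y=i$ and at most $-\gamma$ when $y=j$.*

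Classes of probability zero are allowed. After discarding them, $|\theta_{ij}|\le1$. We take $x\in\mathbb R^d$ with $d$ arbitrary. Kernel feature spaces are covered by projecting onto the span of the $w_{ij}$. For a ball of radius $R$, replace $\gamma$ by $\gamma/R$.

**Definition 2** *A decision DAG over a family $\mathcal F$ of two-class classifiers is a rooted binary DAG with a member of $\mathcal F$ at each internal node and a class at each leaf. An input follows the edges selected by the nodes and receives the class of the leaf it reaches. The* depth *is the largest number of internal nodes on a path. In a* Perceptron DAG, *the nodes are affine hyperplanes.*

All classifiers are Borel measurable. The DDAG of [17] is the special case that keeps a list of classes and eliminates the loser of one 1-v-1 match per node. It returns any class in its initial list that wins all of its matches.

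Let $T(N,\gamma,\epsilon)$ be the least $T$ such that every $N$-class problem with margin $\gamma$ has a Perceptron DAG of depth at most $T$ and error at most $\epsilon$. The DDAG shows that $T(N,\gamma,0)\le N-1$. The DAG may depend on the whole distribution and may have any size, so our lower bounds apply to every training method.

## 3 Analysis of Depth

**Theorem 1** *For fixed $\gamma\in(0,1/\sqrt2)$ and $\epsilon\in(0,1)$, as $N\to\infty$,*

$$\left(\frac{\pi}{2\gamma^2}-\pi-o(1)\right)\ln N\;\le\;T(N,\gamma,\epsilon)\;\le\;\left(\frac{\pi}{2\gamma^2}+o(1)\right)\ln N .$$

**Proof**: see Appendix □

The two constants have ratio $1-2\gamma^2$, so $\pi/2$ is sharp for small margins. Neither depends on $\epsilon$. Above the upper bound, accuracy close to one is always possible. Below the lower bound, there are problems on which every Perceptron DAG is almost always wrong.

One might hope to do much better with other nodes, such as neural networks. The next theorem gives the exact limit of what they can gain.

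**Theorem 2** *Fix $\gamma\in(0,1/\sqrt2)$ and $\delta,\epsilon\in(0,1)$, and let $T^*=\log_2N/(2\gamma^2)$. The following hold for all large $N$.*

*(a) Every $N$-class problem in $\mathbb R^d$ with margin $\gamma$ has a decision DAG of depth at most $(1+\delta)T^*$ and error at most $\epsilon$. Its nodes come from a family that depends only on $N$ and $d$ and has VC dimension at most $N^{o(1)}d\ln(2d)$.*

*(b) There is $d=O(\ln N)$ with the following property. For every family $\mathcal F$ on $\mathbb R^d$ of VC dimension at most $N^{\delta/5}$, there is an $N$-class problem with margin $\gamma$ on which every DAG over $\mathcal F$ of depth at most $(1-\delta)T^*$ has error at least $1-\epsilon$.*

**Proof**: see Appendix □

Thus, in the worst case, a two-class decision is worth $2\gamma^2$ bits of information about the class. Hyperplanes come within a factor $\pi\ln2<2.2$ of this rate. Some limit on $\mathcal F$ is needed, since otherwise a node could compute a bit of the label. The range of $\gamma$ is also natural: for $\gamma>1/\sqrt2$, only boundedly many classes fit in the ball.

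We next let the margin and the error rate vary with $N$.

**Theorem 3** *There are absolute constants $c,C>0$ such that, for $N\ge2$, $0<\gamma\le1/16$ and $0\le\epsilon\le1/4$,*

$$c\min\left\{N,\ \frac1{\gamma^2}\ln\frac{1+\gamma^2N/\ln N}{\epsilon}\right\}\le T(N,\gamma,\epsilon)\le\min\left\{N-1,\ \frac C{\gamma^2}\ln\frac{1+\gamma^2N}{\epsilon}\right\}.$$

*The upper bound holds for all $\gamma\le1$. The lower bound holds even for procedures that see the real value of each adaptively chosen linear function of $x$.*

**Proof**: see Section 4 for the upper bound and the Appendix for the lower bound □

The two sides agree up to a constant unless $1<\gamma^2N<\ln^2N$, where they differ by a factor $O(\ln\ln N)$. In the range of the theorem, the DDAG is therefore optimal up to a constant at zero error. At fixed positive error, depth $o(N)$ is possible if and only if $\gamma^2N\to\infty$. A kernel evaluation is a linear function in feature space, so the lower bound also covers the cost measured in [17].

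## 4 The SketchDAG algorithm

The DAGs behind Theorems 1 and 2 are built from the distribution. At the price of a constant factor in depth, a DAG can instead be built from trained 1-v-1 classifiers.

Write $\bar x=(x,1)$, and let the classifiers be vectors $v_{ij}=-v_{ji}$. Class $i$ wins its match with $j$ if $\langle v_{ij},\bar x\rangle>0$. The algorithm has integer parameters $k,L\ge1$.

1. Draw independent standard Gaussian vectors $g_1,\dots,g_k$. The *sketch* of a vector $v$ is $b(v)=(\operatorname{sign}\langle g_t,v\rangle)_{t\le k}$, as in [8].
2. For each $b\in\{\pm1\}^k$, say that $i$ *fails* against $j$ if $\langle b,b(v_{ij})\rangle\le0$. Store the list of classes with fewer than $L/2$ failures.
3. To classify $x$, compute $b(\bar x)$ and run the DDAG on the stored list. If the list is empty, return any class.

Step 2 holds a Max Wins vote in advance for each possible sketch. Given the sketches of the $v_{ij}$, it takes time $O(2^kkN^2)$.

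**Theorem 4** *SketchDAG is a Perceptron DAG of depth at most $k+L-1$. If the cosine of the angle between $v_{yj}$ and $\bar x$ is at least $\beta>0$ for all $j\ne y$, then it returns $y$ on input $x$ with probability at least $1-(2N/L)e^{-k\beta^2/5}$.*

**Proof** In each pair, at least one class fails against the other. A nonempty list of $n$ classes thus has $n(n-1)/2<nL/2$, so $n\le L$.

Each coordinate of $b(\bar x)$ agrees with that of $b(v_{yj})$ with probability at least $1-\arccos(\beta)/\pi\ge1/2+\beta/\pi$. By Hoeffding's inequality, $y$ fails against $j$ with probability at most $e^{-2k\beta^2/\pi^2}\le e^{-k\beta^2/5}$. Markov's inequality bounds the probability of $L/2$ or more failures by $(2N/L)e^{-k\beta^2/5}$. Otherwise $y$ is in the list, and it wins all of its matches. □

For $v_{ij}=(w_{ij},-\theta_{ij})$ we may take $\beta=\gamma/2$. Choose $L=\lceil\gamma^{-2}\rceil$ and $k=\lceil20\gamma^{-2}\ln(2(1+\gamma^2N)/\epsilon)\rceil$, and fix the $g_t$ by averaging. Together with the DDAG, this proves the upper bound in Theorem 3.

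**Corollary 5** *Draw $m$ examples from a problem with margin $\gamma$. Let $v_{ij}$ have least norm subject to $\langle v_{ij},\bar x\rangle\ge1$ on the examples of class $i$ and $\langle v_{ij},\bar x\rangle\le-1$ on those of class $j$. The expected error of SketchDAG is at most*

$$\frac{8K}{\gamma^2(m+1)}+\frac{2N}{L}e^{-k\gamma^2/80}.$$

**Proof** We use the standard leave-one-out argument. Train one pair on $m+1$ examples. Its dual variables satisfy $\sum_t\alpha_t=\|v_{ij}\|^2\le2/\gamma^2$. By [14], leaving out example $t$ gives it a signed output of at least $1-\alpha_t\|\bar x_t\|^2\ge1-2\alpha_t$. This is below $1/2$ for at most $8/\gamma^2$ examples.

By exchangeability, a test point therefore has $\langle v_{yj},\bar x\rangle\ge1/2$ for all $j\neq y$, except with probability $8K/(\gamma^2(m+1))$. Apply Theorem 4 with $\beta=\gamma/4$. □

## 5 Comparisons and Conclusions

Table 1 collects the guarantees for problems with margin $\gamma$, given the separating hyperplanes or, in the last two rows, the distribution.

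| Method | Two-class evaluations | Error |
|---|---|---|
| Max Wins | $N(N-1)/2$ | $0$ |
| DAGSVM [17] | $N-1$ | $0$ |
| SketchDAG, $k=\lceil\log_2N\rceil$ | $O(N^{1-\gamma^2/14}/\epsilon)$ | $\epsilon$ |
| SketchDAG, $L=1$ | $O(\gamma^{-2}\ln(N/\epsilon))$ | $\epsilon$ |
| Best Perceptron DAG | $(\frac{\pi}{2\gamma^2}-O(1))\ln N$ | $\epsilon$ |
| Best DAG in Theorem 2 | $(1+o(1))\log_2N/(2\gamma^2)$ | $\epsilon$ |

Table 1: Worst-case evaluation cost. The last two rows are asymptotic in $N$.

The savings have costs. The third row stores $O(N^2)$ class indices, comparable to the size of the DDAG, but the fourth stores $(N/\epsilon)^{O(1/\gamma^2)}$. Also, our upper bounds count node evaluations. With an implicit kernel, one sketch hyperplane may involve every support vector, so we do not claim fewer kernel evaluations.

In summary, for a fixed margin and a fixed positive error rate, the assumption behind the DAGSVM already permits logarithmic depth. The best rate is $2\gamma^2$ bits per decision, and hyperplanes come within a factor $2.2$ of it. The exact constant for hyperplanes at a fixed margin, and the window left by Theorem 3, remain open.

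## 6 Appendix: Proofs of Main Theorems

Throughout, $g$ denotes a standard Gaussian vector.

### 6.1 Upper bounds

**Definition 3** *A channel draws a random observation $\xi$ from a law that depends on $x$. For distributions $P,Q$ of $x$, let $\mu_P,\mu_Q$ be their means and $p,q$ the resulting densities of $\xi$. For $s\in(0,1/2]$, the channel has $s$-rate $\lambda$ on a set $X$ if, for all $P,Q$ on $X$,*

$$\int p^{1-s}q^s\le\exp(-s\lambda\|\mu_P-\mu_Q\|^2).$$

**Lemma 6** *Take a problem with margin $\gamma$ and inputs in $X$, and pass $x$ independently $k$ times through such a channel. The observations determine a list of at most $k/s$ classes that misses $y$ with probability at most $N^s\exp(-2s(1-s)\lambda\gamma^2k)$.*

**Proof** Condition on the first $t$ observations. Let $\pi_t(i)$ be the posterior probability of class $i$. Let $\mu$ be the posterior mean of $x$, and $\mu_i$ its posterior mean within class $i$ when $\pi_t(i)>0$. The inequalities of Definition 1 survive conditioning and averaging, so $\|\mu_i-\mu_j\|\ge2\gamma$.

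Call class $i$ *central* at time $t$ if $\|\mu_i-\mu\|^2<2(1-s)\gamma^2$. If $n\ge1$ classes are central, summing over them gives

$$4\gamma^2n(n-1)\le\sum_{i,j}\|\mu_i-\mu_j\|^2\le2n\sum_i\|\mu_i-\mu\|^2<4(1-s)\gamma^2n^2.$$

Hence $n<1/s$. We list every class that is central at some time $0\le t<k$.

Let $W_t=\pi_t(y)^{-s}$ if $y$ was not central before time $t$, and $W_t=0$ otherwise. Let $q$ be the density of the next observation given the first $t$, and $p$ its density given also $y$. Bayes' rule gives $\pi_{t+1}(y)=\pi_t(y)p(\xi)/q(\xi)$. If $y$ is not central at time $t$, then

$$E[W_{t+1}\mid y,\xi_1,\dots,\xi_t]=W_t\int p^{1-s}q^s\le W_t\,e^{-2s(1-s)\lambda\gamma^2}.$$

If $y$ is central, then $W_{t+1}=0$. Finally, $EW_0=\sum_i\pi_0(i)^{1-s}\le N^s$, and $W_k\ge1$ whenever the list misses $y$. □

**Lemma 7** *(a) The channel $\xi=(g,\mathbf 1[\langle g,x\rangle>0])$ has $s$-rate $(1-s)^2/\pi$ on the vectors of norm $0$ or $1$.*

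*(b) The channel $\xi=\sqrt s\,x+g$ has $s$-rate $s(1-s)/(2(1+s))$ on the unit ball.*

**Proof** We start with a Pinsker-type inequality (compare [12]). Suppose a statistic $F$ is sub-Gaussian with variance proxy $v$ under both $p$ and $q$, and its two means differ by $\Delta$. Put $Z=\int p^{1-s}q^s$, and if $Z>0$ put $r=p^{1-s}q^s/Z$. Then

$$-\ln Z=(1-s)\mathrm{KL}(r\|p)+s\,\mathrm{KL}(r\|q).$$

The variational formula for relative entropy gives $\mathrm{KL}(r\|p)\ge(E_rF-E_pF)^2/(2v)$, and likewise for $q$. Minimizing over $E_rF$ yields

$$Z\le\exp(-s(1-s)\Delta^2/(2v)).\tag{1}$$

For (b), let $F$ be the component of $\xi$ along $\mu_P-\mu_Q$. Then $v=1+s$ by Hoeffding's lemma, and $\Delta^2=s\|\mu_P-\mu_Q\|^2$.

For (a), fix $g$ and let $F$ be the observed bit, so that $v=1/4$. Call the difference of means $\Delta(g)$. Since $E[g\mathbf 1[\langle g,x\rangle>0]]=x/\sqrt{2\pi}$, Bessel's inequality gives

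$$E\Delta(g)^2\ge\|E[g\Delta(g)]\|^2=\|\mu_P-\mu_Q\|^2/(2\pi).$$

Put $c=2s(1-s)$. As $\Delta^2\le1$, convexity gives $e^{-c\Delta^2}\le1-(1-e^{-c})\Delta^2\le1-2s(1-s)^2\Delta^2$. Average (1) over $g$. □

**Proof of Theorem 1, upper bound**: Fix a small $s$. We build a tree in three stages, each of which fails with probability at most $\epsilon/4$. Random choices are fixed by averaging. Each stage is designed for the distribution conditioned on the earlier answers and on the success of the earlier stages.

*Stage 1: estimate the norm.* For an independent standard normal $g'$, the test $\langle g,x\rangle>|g'|$ holds with probability $\arctan(\|x\|)/\pi$. A number of such tests depending only on $s,\gamma,\epsilon$ therefore gives an estimate $r\in[0,1]$ within $s\gamma$ of $\|x\|$.

Put $\hat x=x/\|x\|$, with $\hat 0=0$. On success, $\|r\hat x-x\|\le s\gamma$. So the pairs $(r\hat x,y)$, and hence the pairs $(\hat x,y)$, form a problem with margin $(1-s)\gamma$. (If $r=0$, only one class remains.)

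*Stage 2: find a list.* Apply Lemmas 6 and 7(a) to $\hat x$. Each observation is one hyperplane test on $x$, and it suffices to take

$$k=\left\lceil\frac{\pi(\ln N+s^{-1}\ln(4/\epsilon))}{2(1-s)^5\gamma^2}\right\rceil.$$

*Stage 3: decide within the list.* What remains is a problem with margin $\gamma$ and at most $k/s=O(\ln N)$ classes. The upper bound of Theorem 3 solves it in depth $O(\ln\ln N)$.

Let $N\to\infty$ and then $s\to0$. □

**Proof of Theorem 2(a)**: By Lemmas 6 and 7(b),

$$k=(1+o(1))\frac{(1+s)\ln N}{s(1-s)^2\gamma^2}$$

Gaussian observations give a list of $O(\ln N)$ classes that misses $y$ with probability at most $\epsilon/4$. We simulate these observations with binary decisions by rejection sampling, as in [13].

Split them into blocks of $b=\lceil\sqrt{\ln N}\rceil$, and put $\tau=bs$. Relative to the standard Gaussian measure, a block has density

$$\ell_x(\xi)=\exp\Big(\sqrt s\sum_t\langle\xi_t,x\rangle-\tau\|x\|^2/2\Big).$$

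Under the law of the block, $\ln\ell_x$ is normal with mean at most $\tau/2$ and variance at most $\tau$. So $\ell_x$ exceeds $M=e^{(1+s)\tau/2}$ with probability at most $\beta=e^{-s^2\tau/8}$.

Let $J$ be the least power of two that is at least $M\tau$. Draw standard Gaussian blocks $G_1,\dots,G_J$ and uniform $U_1,\dots,U_J\in[0,1]$. Select the first $G_l$ with $MU_l\le\ell_x(G_l)$, or $G_J$ if there is none. Each trial succeeds with probability at least $(1-\beta)/M$. An accepted block has density at least $\min(\ell_x,M)$. The selected block is thus within $\beta+e^{-(1-\beta)\tau}$ of the correct law in total variation. Over all $O(\sqrt{\ln N})$ blocks, these errors sum to $o(1)$.

The nodes compute the $\log_2J=(1+o(1))(1+s)\tau/(2\ln2)$ bits of each selected index. Their total number along a path is

$$(1+o(1))\frac{(1+s)^2}{(1-s)^2}\,T^*.$$

Fix the random choices by averaging, finish with Stage 3 above, and take $s$ small in terms of $\delta$.

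For large $N$, every node is a decision list of at most $J_0=\lfloor e^{\sqrt{\ln N}}\rfloor$ tests of the form $\langle a,x\rangle+c\|x\|^2\ge\theta$. Such lists label $n$ points in at most $2^{J_0+1}(n+1)^{(d+2)J_0}$ ways. Their VC dimension is therefore $O(dJ_0\ln(dJ_0))$. □

### 6.2 Lower bounds for a fixed margin

Besides Gaussian concentration, we quote the following results.

- **(F1)** Marginals of log-concave functions are log-concave [18].
- **(F2)** A probability measure with a log-concave density relative to the standard Gaussian satisfies $\mathrm{Ent}(F^2)\le2E\|\nabla F\|^2$ [5]. On the line, it is the image of the standard Gaussian under a nondecreasing 1-Lipschitz map [7].
- **(F3)** If $f(u)=EF(\rho u+\sqrt{1-\rho^2}\,g)$ and $q>1$, then $\|f\|_q\le\|F\|_{1+\rho^2(q-1)}$ in Gaussian norms [5].
- **(F4)** Under any probability measure, a family of VC dimension $D\ge1$ has a subfamily of size $(2/\zeta)^{O(D)}$ that approximates each member up to measure $\zeta$ [20].

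Choose $\eta\in(0,1/4]$ with $\rho=\sqrt2\gamma(1+4\eta)<1$, and put

$$\sigma^2=1-\rho^2,\qquad d=\lceil6\ln N/(\eta\gamma)^2\rceil,\qquad S=(1+\eta)\sqrt d.$$

Draw independent standard Gaussian vectors $u_1,\dots,u_N\in\mathbb R^d$. Given these, the *mixture* picks $y$ uniformly and sets $z=\rho u_y+\sigma g$.

**Lemma 8** *With probability at least $1-2/N$ over the $u_j$, the mixture has an event $\mathcal G$ of probability at least $1-1/N$, conditioned on which $(z/S,y)$ is a problem with margin $\gamma$.*

**Proof** Let $w_{ij}$ be the unit vector along $u_i-u_j$. Let $\mathcal G$ be the event that $\|z\|\le S$ and $\langle w_{yj},z\rangle\ge\gamma S$ for all $j\ne y$. The sum and the difference of $u_y$ and $u_j$ are independent. With $\Delta=(u_y-u_j)/\sqrt2$, this gives

$$\langle w_{yj},z\rangle=\gamma(1+4\eta)\|\Delta\|+Z,$$

where $Z$ is centered normal with variance at most $1$.

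Each of the events $\|z\|>S$, $\|\Delta\|<(1-\eta)\sqrt d$ and $Z<-\eta\gamma\sqrt d$ has probability at most $e^{-\eta^2\gamma^2d/2}\le N^{-3}$. If none occurs for any $j$, then $\mathcal G$ holds, because $(1+4\eta)(1-\eta)-\eta\ge1+\eta$. So $\mathcal G$ fails with overall probability at most $2/N^2$. Apply Markov's inequality. □

For $A\subseteq\mathbb R^d$, put $f_A(u)=\Pr(\rho u+\sigma g\in A)$. For standard Gaussian $u$, its mean is the standard Gaussian measure $Q(A)$.

**Lemma 9** *For every decision tree of depth $T$ and every $q>1$, the regions $A$ of the leaves satisfy*

$$\sum_A\|f_A\|_q\le e^{(q-1)\kappa T},$$

*with $\kappa=\rho^2\ln2$. If the nodes are hyperplanes, this also holds with $\kappa=\rho^2/(\pi\sigma^2)$.*

**Proof** Put $p=1+\rho^2(q-1)$. By (F3) and concavity, the sum is at most $\sum_AQ(A)^{1/p}\le2^{T(1-1/p)}\le2^{T(p-1)}$. This is the first claim.

For the second, suppose a hyperplane splits a convex region $A$ into $A_0$ and $A_1$. We may assume both have positive measure. It suffices to prove

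$$\|f_{A_0}\|_q+\|f_{A_1}\|_q\le e^{(q-1)\kappa}\|f_A\|_q.\tag{2}$$

Let $f=f_{A_1}/f_A$. Differentiating the Gaussian density gives

$$\nabla f(u)=\frac{\rho}{\sigma^2}\operatorname{Cov}(z,\mathbf 1_{A_1}),$$

where $z$ is $\rho u+\sigma g$ conditioned on $A$.

Fix a unit vector $v$. By (F1) and (F2), $\langle v,z\rangle/\sigma$ is distributed as $\psi(G)$, with $G$ standard normal and $\psi$ nondecreasing and 1-Lipschitz. Choose $t$ with $\Pr(G>t)=f(u)$. Among events of a given probability, an upper tail has the largest covariance with a variable. Also, $G-\psi(G)$ is nondecreasing in $G$. Therefore

$$\operatorname{Cov}(\langle v,z\rangle/\sigma,\mathbf 1_{A_1})\le\operatorname{Cov}(\psi(G),\mathbf 1_{G>t})\le\operatorname{Cov}(G,\mathbf 1_{G>t})=\frac{e^{-t^2/2}}{\sqrt{2\pi}}.$$

In the plane, a centered square has no more Gaussian measure than the centered disc of equal area. This gives Pólya's inequality $(1-2f)^2\le1-e^{-2t^2/\pi}$, and so $e^{-t^2}\le4f(1-f)$. Combining these bounds,

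$$\|\nabla f\|^2\le2\kappa f(1-f).\tag{3}$$

Let $\nu$ be the probability measure proportional to $f_A^q\,dQ$. By (F1), $f_A$ is log-concave, so (F2) applies to $\nu$. For $1\le r\le q$, write $a(r)$ and $b(r)$ for the $L^r(\nu)$ norms of $f$ and $1-f$. We differentiate in $r$, as in Gross's proof of hypercontractivity. By (F2), (3) and Hölder's inequality,

$$a'(r)=\frac{\mathrm{Ent}_\nu(f^r)}{r^2a^{r-1}}\le\frac{E_\nu f^{r-2}\|\nabla f\|^2}{2a^{r-1}}\le\frac{\kappa E_\nu f^{r-1}(1-f)}{a^{r-1}}\le\kappa\,b(r).$$

Likewise $b'\le\kappa a$. Since $a(1)+b(1)=1$, we get $a(q)+b(q)\le e^{(q-1)\kappa}$, which is (2). □

Lemma 9 concerns a vector $u$ drawn independently of the tree. The tree we must defeat is chosen with knowledge of all the $u_j$, so we need a bound that is uniform over its possible leaves.

**Proof of Theorem 1, lower bound, and Theorem 2(b)**: For Theorem 1, fix $\delta\in(0,1)$, let $\mathcal F$ be the halfspaces, and let $T=\lfloor(1-\delta)(\frac\pi{2\gamma^2}-\pi)\ln N\rfloor$. For Theorem 2(b), let $T=\lfloor(1-\delta)T^*\rfloor$. In both cases, for small enough $\eta$, Lemma 9 applies with $\kappa T\le(1-\delta/2)\ln N$. For large $N$, the VC dimension of $\mathcal F$ is at most $N^{\delta/5}$. We regard nodes as functions of $z=Sx$ and unfold DAGs into trees.

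*A finite family.* On the ball $\|z\|\le S$, the density of the mixture relative to $Q$ is at most $\sigma^{-d}e^{S^2/2}=N^{O(1)}$. A tree has at most $2^T=N^{O(1)}$ internal nodes. Apply (F4) to $Q$ with $\zeta=N^{-C}$, for a large constant $C$. This gives a subfamily $\mathcal F_0$, independent of the $u_j$. Replacing each node by its approximation changes the output, within the ball, with mixture probability at most $1/N$.

By Lemma 8, it is now enough to show that, with probability $1-o(1)$ over the $u_j$, all trees over $\mathcal F_0$ have error $1-o(1)$ on the mixture. The leaf regions of these trees form a family $\mathcal A$ with $\ln|\mathcal A|=O(N^{\delta/5}\ln^2N)$.

*A uniform bound.* Put $M=N^{1-\delta/4}$, $\beta=1/\ln N$ and $h_A=\min(f_A,MQ(A))$. Regions with $Q(A)=0$ can be ignored. The variable $h_A/Q(A)$ is nonnegative, with second moment at most $M$. Chernoff's method, with $e^{-t}\le1-t+t^2/2$ for $t\ge0$, shows that

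$$\frac1N\sum_jh_A(u_j)\ge Eh_A-\beta Q(A)\tag{4}$$

fails with probability at most $\exp(-N\beta^2/(2M))$. So with probability $1-o(1)$, (4) holds for all $A\in\mathcal A$.

*The error.* Take any tree over $\mathcal F_0$, and let $i(A)$ be the class at leaf $A$. By (4), its error on the mixture is

$$\frac1N\sum_A\sum_{j\ne i(A)}f_A(u_j)\ge\sum_AEh_A-\beta-\frac MN.$$

By Markov's inequality, $f_A>MQ(A)$ with probability at most $1/M$. Hölder's inequality and Lemma 9 give

$$1-\sum_AEh_A\le M^{-(1-1/q)}\sum_A\|f_A\|_q\le\exp\Big((q-1)\Big(\kappa T-\frac{\ln M}q\Big)\Big).$$

Fix $q>1$ with $q(1-\delta/2)<1-\delta/4$. The right side then tends to zero, uniformly over the trees. □

### 6.3 Lower bounds for small margins

Consider a procedure that sees $T$ real values $\langle v_t,z\rangle$, each $v_t$ being a Borel function of the earlier answers. If $T$ is at most the dimension, we may take the $v_t$ orthonormal. Let $P$ be the projection onto their span. Suppose that $\gamma\le1/16$, and that every $N$-class problem with margin $\gamma$ has such a procedure with error at most $\epsilon\le1/4$. Then $T\ge1$.

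**Lemma 10** *Let $n=10^8T$. If $N\ge2n$, then $\epsilon\ge\frac12e^{-3\gamma^2n}$.*

**Proof** Put $h=4+\lceil80\gamma^2n\rceil$. Let $p$ be the density on $[-1,1]^n$ proportional to $\prod_l(1-z_l^2)^h$. There is one class for each vector $\pm3e_i$, all equally likely. An input is that vector plus noise drawn from $p$, conditioned to have norm at most $1+\sqrt{5n/h}$. Each class is separated from the rest with margin $1/2$, and all norms are at most $4+\sqrt{5n/h}\le1/(2\gamma)$. Scaling by $2\gamma$ gives a problem with margin $\gamma$.

The map $z\mapsto z\pm3(I-P)e_i$, with $P=P(z)$, leaves all the answers unchanged. It also preserves Lebesgue measure. To see this, complete the $v_t$ to an orthonormal basis that depends only on the answers. Passing to these coordinates is a bijection that preserves the norm and the standard Gaussian measure, and hence Lebesgue measure. In them, the map shifts the last $n-T$ coordinates by a function of the first $T$.

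Make this change of variables in the error of class $\pm3e_i$. It replaces the noise $z\mp3e_i$ by $z\mp r$, where $r=3Pe_i$. Define

$$\omega(t)=(1-t)^{-2}+(1+t)^{-2},\qquad\Lambda=\sum_lr_l^2\,\omega(z_l).$$

If $z$ is in the open cube and $\Lambda<1$, then so are $z\pm r$, and $\|r\|\le1$. Moreover,

$$\frac{p(z+r)p(z-r)}{p(z)^2}=\prod_l\left[\Big(1-\frac{r_l^2}{(1-z_l)^2}\Big)\Big(1-\frac{r_l^2}{(1+z_l)^2}\Big)\right]^h\ge(1-\Lambda)^h.$$

The average of $p(z+r)$ and $p(z-r)$ is therefore at least $(1-\Lambda)^{h/2}p(z)$. With $z\sim p$ and $i$ uniform, it follows that

$$\epsilon\ge0.946^{h/2}\,\Pr\big(\Lambda\le0.054,\ \|z\|^2\le5n/h,\ \text{the output on }z\text{ is not }\pm3e_i\big).$$

Each $(1-z_l)/2$ has the $\mathrm{Beta}(h+1,h+1)$ law. Its moments give $Ez_l^2=1/(2h+3)$ and, since $h\ge4$, $E(1-z_l)^{-4}\le63/8$. Hence $E\omega(z_l)^2\le36$. As $\sum_lP_{ll}^2\le T$, the Cauchy–Schwarz inequality gives

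$$E\Lambda=\frac9nE\sum_lP_{ll}\,\omega(z_l)\le54\sqrt{T/n}=0.0054.$$

By Markov's inequality, the probability above is at least $1-0.1-0.1-1/n\ge0.79$. So $\epsilon\ge0.79e^{-0.028h}\ge\frac12e^{-3\gamma^2n}$. □

**Lemma 11** *Let $d=\lceil96\ln N/\gamma^2\rceil$. If $T\le d\le N$, then $72\gamma^2T\ge\frac23\ln(N/d)-2$.*

**Proof** Use Lemma 8 with $\eta=1/4$. Rescale the mixture to $z=au_y+g$, where $a^2=\rho^2/\sigma^2\le9\gamma^2$.

Form a $d\times d$ matrix $U$ from any $d$ of the $u_j$. The maximum of $\|PU\|_F$ over projections of rank $T$ is 1-Lipschitz in $U$. Its mean is at most $\sqrt T\,E\|U\|_{\rm op}\le2\sqrt{Td}$ [20]. By Gaussian concentration and a union bound, with probability at least $1-e^{-d}$ it is at most $2\sqrt{Td}+2\sqrt{d\ln(eN/d)}$ for every such $U$. Fix $u_j$ for which this and Lemma 8 hold. Then, for every $P$, fewer than $d$ indices $j$ have

$$\|Pu_j\|^2>B:=8T+8\ln(eN/d).$$

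Let $E_j$ be the event that this inequality holds for $j$ or that the output is $j$. At most $d$ of these events occur together.

We now change measure, as in adaptive sensing [3]. Under class $j$, answer $t$ is $a\langle u_j,v_t\rangle$ plus fresh standard normal noise. Let $\Pr_0$ be the law with all these means set to zero. Let $\Pr'_j$ set them to zero from the first $t$ with $\sum_{l\le t}\langle u_j,v_l\rangle^2>B$. This stopping does not change the probability of $E_j$.

Under $\Pr'_j$ the squared means sum to at most $a^2B$. So its likelihood ratio to $\Pr_0$ has second moment at most $e^{a^2B}$. The accuracy on the mixture is at least $\frac34(1-1/N)\ge\frac12$. Two uses of the Cauchy–Schwarz inequality give

$$\frac12\le\frac1N\sum_j{\Pr}'_j(E_j)\le\frac1N\sum_j\sqrt{e^{a^2B}\,{\Pr}_0(E_j)}\le\sqrt{e^{a^2B}d/N}.$$

The claim follows, since $a^2B\le72\gamma^2T+\frac13\ln(eN/d)$. □

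**Proof of Theorem 3, lower bound**: Lemma 10 gives $T=\Omega(\min\{N,\gamma^{-2}\ln(1/\epsilon)\})$. This suffices when $\gamma^2N/\ln N$ is below a large absolute constant. Otherwise $d\le N$, and either $T>d$ or Lemma 11 applies. In both cases $T=\Omega(\gamma^{-2}\ln(1+\gamma^2N/\ln N))$. Average the two bounds. □
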